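# Group zero-norm surrogates under gross errors: choice of inner norm and sharp sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group zero-norm records only which groups of a vector vanish, so its surrogates can be built from any norm on each group. We show that, with the $\ell_1$ loss, this choice determines the sample size. Consider exact recovery of an arbitrary vector with $r$ nonzero groups of size $d$, from independent bounded isotropic rows, when a constant fraction of the responses is grossly corrupted. Up to logarithms, the proximal majorization-minimization (MM) method with the Euclidean inner norm needs $r^2d^2$ samples in the worst case, whatever the concave penalty. From the design alone we construct a sequence of inner norms whose $k$th member needs $r^2d^{1+1/(k+1)}$ samples, with matching upper and lower bounds. For fixed $k$ the subproblems are conic programs of polynomial size. The limiting value $r^2d$ is optimal among all inner norms. The same exponents of $d$ are attained for correlated designs under a sparse eigenvalue condition.

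**Index Terms:** group zero-norm, $\ell_1$ loss, proximal MM, inner norm, exact recovery.

## I. Introduction

A group penalty consists of a concave function and an inner norm that measures each group. Much work has gone into the concave function, while the inner norm is usually Euclidean. This paper studies the inner norm.

### A. Motivation

Let $A=[A_1,\dots,A_m]$ with $A_j\in\mathbb R^{n\times d}$, let $p=md$, and consider
$$b=Ax^*+\varpi ,$$
where $x^*=(x_1^*,\dots,x_m^*)$ has at most $r$ nonzero groups. Extending [2], Liang and Bi [1] estimate $x^*$ by applying a proximal MM method to difference-of-convex surrogates of the group zero-norm. For the $\ell_1$ loss these have the form
$$\min_x\ \frac1n\|Ax-b\|_1+\frac\mu2\|x\|^2+\lambda\sum_{j=1}^m\varphi\big(N_j(x_j)\big),\tag{1}$$
with every $N_j$ Euclidean. Here $\mu\ge0$ and $\lambda>0$, and $\varphi$ is concave, nondecreasing and $C^1$ on $[0,\infty)$ with $\varphi'(0)=1$. After rescaling $\lambda$, this covers the penalties used by their method, including SCAD and MCP.

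The group zero-norm counts the indices with $N_j(x_j)\neq0$, and this count is the same for all norms $N_j$. We therefore ask: *does the inner norm affect the number of samples that (1) needs to withstand gross errors, and which inner norm is best?*

**Main results**, up to logarithmic factors:

1. The Euclidean norm needs $r^2d^2$ samples. No norm invariant under coordinate sign changes does better.
2. Applying an explicit lifting operation $k$ times changes this number to $r^2d^{1+1/(k+1)}$.
3. The best inner norms need $r^2d$ samples.

### B. Prior Arts and Contributions

The $\ell_1$-loss bound in [1, Theorem 5] assumes bounded entries and a restricted eigenvalue condition. For a $\pm1$ design and negligible $\mu$, it permits a fraction $O(1/r)$ of corrupted responses.

A constant fraction can be tolerated at nearly linear sample size under further hypotheses. Examples are Gaussian designs [3], signals with random signs [4], [5], and well-spread designs [6]. For arbitrary $s$-sparse signals and Fourier-type rows, the linear program of Chen and De [7] uses about $s^2$ samples. Bounded entries and restricted eigenvalues also give $s^2$ through [6], since they guarantee spreadness only against $O(n/s)$ rows.

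With $s=rd$ this is $r^2d^2$, the best published polynomial-time bound that we know for our setting. Corollary 1 improves it to $r^2d^{1+\eta}$ for every fixed $\eta>0$, without knowledge of the row distribution.

Several ingredients come from earlier work.

- Juditsky et al. [8] treat arbitrary prescribed block norms, and inequality (5) below is a variant of their verifiable recovery condition. We iterate it to construct the norms.
- Penalties rescaled according to the design appear in [9], [10].
- Section IV-B uses Maurey's method as in [11] and adapts the passage from $L_2$ to $L_1$ entropy used in [12].
- The hard signals in Section V are Walsh versions of the Dirac comb [13].

### C. Organization and Notation

Section II collects assumptions and tools. Section III defines the lifted norms and gives a recovery criterion. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

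We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbb B$ for the Euclidean unit ball. For $z\in\mathbb R^n$, put
$$|z|_1=\|z\|_1/n,\qquad |z|_2=\|z\|/\sqrt n,\qquad |z|_\infty=\max_i|z_i|.$$
The $i$th row of $A_j$ is $a_{ij}\in\mathbb R^d$. The Gaussian width of a bounded set $T$ is $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, with $g$ standard Gaussian.

For a family $N=(N_1,\dots,N_m)$ of norms with unit balls $B_j$, put
$$N(y)=\sum_jN_j(y_j),\qquad w(N)=\max_jw(B_j).$$
Throughout, $m\ge2$, $\varepsilon\in(0,1/2)$ and $L=\log(2np/\varepsilon)$. Constants $C$ may change from line to line and are absolute unless stated otherwise.

## II. Preliminaries

### A. Design and noise

**Assumption 1.** The entries of $A$ have absolute value at most $K$, and $\|A_j\|\le2\sqrt n$ for all $j$.

**Assumption 2.** For some $\alpha\in(0,1]$, one of the following holds.

- (a) The $\varpi_i$ are independent, symmetric and independent of $A$, and $\mathbb P(\varpi_i=0)\ge\alpha$.
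- (b) The vector $\varpi$ vanishes outside a random set $\mathcal I$ independent of $A$, which contains each index independently with probability at most $(1-\alpha)/2$. The values on $\mathcal I$ are arbitrary.

In case (a), put $h_i(t)=\mathbf 1_{\{\varpi_i=0\}}|t|-\operatorname{sign}(\varpi_i)t$. In case (b), put $h_i(t)=(1-2\cdot\mathbf 1_{\{i\in\mathcal I\}})|t|$. In both cases the $h_i$ are independent, 1-Lipschitz and positively homogeneous, and
$$|t-\varpi_i|-|\varpi_i|\ge h_i(t),\qquad \mathbb Eh_i(t)\ge\alpha|t|.\tag{2}$$

### B. Gaussian width and sparsification

The first lemma collects standard facts; see [14, Chapters 5, 7 and 8].

**Lemma 1.**

(i) Width is additive under Minkowski sums and unchanged by convex hulls, and $w(MT)\le\|M\|w(T)$ for a matrix $M$. If $T_1,\dots,T_\ell\subset\varrho\mathbb B$, then
$$w\Big(\bigcup_iT_i\Big)\le\max_iw(T_i)+\varrho\sqrt{2\log\ell}.$$

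(ii) For every $t>0$, the set $T$ splits into at most $\exp(Cw(T)^2/t^2)$ pieces of diameter at most $t$.

(iii) Let $0\in T\subset\varrho\mathbb B$ and $0<t_0\le\varrho$. Suppose that, for every $t\ge t_0$, the set $T$ splits into at most $\exp(V^2/t^2)$ pieces of diameter at most $t$. Then some finite $F$ satisfies
$$0\in F\subset T\subset F+t_0\mathbb B,\qquad w(F)\le CV\big(1+\log(\varrho/t_0)\big).$$

Part (ii) is Sudakov's inequality. Part (iii) is Dudley's inequality applied to a set containing one point from each piece at scale $t_0$.

**Lemma 2 (Maurey).** Let Assumption 1 hold.

(i) Suppose $c_j\ge0$, $\sum_jc_j\le4r$ and $\|e_j\|\le\varrho$. For every integer $R\ge1$ there is a vector $z$ with at most $R$ nonzero groups, all among those with $c_j>0$, such that
$$\|z\|\le4r\varrho,\qquad \Big|Az-\sum_jc_jA_je_j\Big|_2\le\frac{8r\varrho}{\sqrt R}.$$

(ii) For $M,H>0$, the set $\{Ay:\|y\|_1\le M\}$ splits into at most $\exp(CK^2M^2L^2/H^2)$ pieces of $|\cdot|_\infty$-diameter at most $H$.

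*Proof.* (i) Take the random vector that equals $4re_j$, placed in group $j$, with probability $c_j/(4r)$, and is zero otherwise. The average of $R$ independent copies has expected squared error at most $(8r\varrho)^2/R$.

(ii) If $H\ge2KM$, one piece suffices. Otherwise, $Ay$ is the mean of a random vector that equals zero or $\pm M$ times a column of $A$. By Hoeffding's inequality, some average of $\ell=\lceil8K^2M^2\log(4n)/H^2\rceil$ copies is within $H/2$ of $Ay$ in every coordinate. There are at most $(2p+1)^\ell$ such averages. ∎

## III. Proximal MM method with lifted inner norms

### A. The method and the norms

We use the method of [1] with general inner norms, exact subproblem solutions, and the same $\lambda$ in the initialization.

**Algorithm 1.** Start from a minimizer of $|Ax-b|_1+\lambda N(x)+\frac12x^\top\widetilde Qx$. Then repeatedly replace $x$ by a minimizer over $z$ of
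$$|Az-b|_1+\frac\mu2\|z\|^2+\lambda\sum_j\varphi'\big(N_j(x_j)\big)N_j(z_j)+\frac12(z-x)^\top Q(z-x).$$
The matrices $\widetilde Q$ and $Q$ are positive semidefinite, and $Q$ may vary in a bounded set.

A point $x$ is *critical* for (1) if some $u\in[-1,1]^n$, agreeing with $\operatorname{sign}(b-Ax)$ on the support of $b-Ax$, satisfies
$$\tfrac1nA_j^\top u-\mu x_j\in\lambda\varphi'\big(N_j(x_j)\big)\,\partial N_j(x_j)\quad\text{for all }j.\tag{3}$$
If the iterates converge, their limit is critical, because subdifferentials have closed graphs. This remains true for any starting point and with the vanishing error vectors allowed in [1]. Pairing (3) with $x$ gives
$$\mu\|x\|^2+\lambda\sum_j\varphi'\big(N_j(x_j)\big)N_j(x_j)\le|Ax|_1.\tag{4}$$

Thus the norms must be large enough to absorb the noise in (3), but small enough on sparse vectors to satisfy (4). The following operation enlarges them while keeping the second property.

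**Definition 1.** A family $N$ is *admissible* if
$$N_j(y_j)\le|Ay|_1+\frac1{4r}N(y)\quad\text{for all }y\in\mathbb R^p\text{ and all }j.\tag{5}$$
The *lift* of a family $N$ is
$$(\mathcal TN)_j(x)=\min\Big\{|Ay|_1+\frac1{4r}N(y):\ y\in\mathbb R^p,\ y_j=x\Big\}.$$
Given $\theta>0$, put $N^0_j=\theta\|\cdot\|$ and $N^k=\mathcal T^kN^0$. The unit ball of $N_j^k$ is denoted by $B_j^k$.

**Lemma 3.** Each $N^k_j$ is a norm. If $N^0$ is admissible, then every $N^k$ is admissible and $N^0_j\le N^1_j\le\cdots$. With $N=N^k$, each subproblem of Algorithm 1 is a second-order cone program with $O((n+p)m^k)$ variables and constraints.

*Proof.* The lift is a quotient of a norm on $\mathbb R^p$, hence a norm. Admissibility means $N\le\mathcal TN$. Since $\mathcal T$ is monotone, this implies $\mathcal TN\le\mathcal T^2N$. Finally, an epigraph of level $l+1$ is described by $m$ epigraphs of level $l$ and $O(n+p)$ further variables and linear constraints. ∎

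### B. Recovery analysis

From here to the end of Section IV, set $\lambda=\alpha/(4r)$.

**Definition 2.** The family $N$ *recovers sharply* if the following holds. For every $x^*$ whose group support $S$ has size at most $r$, and every $v\in[0,1]^m$ equal to 1 off $S$, the function $F_v(x)=|Ax-b|_1+\lambda\sum_jv_jN_j(x_j)$ satisfies
$$F_v(x^*+y)\ge F_v(x^*)+\frac\lambda4N(y)\quad\text{for all }y.\tag{6}$$

**Lemma 4.** Suppose that $N$ recovers sharply and $N_j\ge\theta\|\cdot\|$ for all $j$.

(i) If $\mu\|x_j^*\|$ and $\|(\widetilde Qx^*)_j\|$ are less than $\lambda\theta/4$ for all $j$, then every iterate of Algorithm 1 equals $x^*$. In particular, this holds when $\mu=0$ and $\widetilde Q=0$.

(ii) If an arbitrary vector $e$ is added to $b$, every minimizer $\hat x$ of $|Ax-b-e|_1+\lambda N(x)$ satisfies $N(\hat x-x^*)\le8|e|_1/\lambda$.

*Proof.* For $M\succeq0$, passing from $x^*$ to $x^*+y$ lowers $\frac12x^\top Mx$ by at most $\theta^{-1}\max_j\|(Mx^*)_j\|\,N(y)$. By (6), $x^*$ is therefore the unique solution of the initial problem and of the subproblem formed at $x^*$. For (ii), adding $e$ changes the objective by at most $|e|_1$ at every point. ∎

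**Proposition 1.** Let Assumptions 1 and 2 hold for a fixed $A$. Let $N$ be a fixed admissible family with $N_j\ge\theta\|\cdot\|$. If
$$n\ge C\alpha^{-2}r^2\big(w(N)^2+\theta^{-2}L\big),$$
then $N$ recovers sharply with probability at least $1-\varepsilon$.

*Proof.* Put
$$Z=\sup_{N(y)\le1}\frac1n\sum_i\big[\mathbb Eh_i((Ay)_i)-h_i((Ay)_i)\big],\qquad \Gamma=\sup_{N(y)\le1}\frac{\langle g,Ay\rangle}{\sqrt n}.$$
Let $\sigma$ be a vector of independent random signs. Symmetrization and the contraction principle each cost a factor 2 inside a convex increasing function [15, Lemma 6.3 and Theorem 4.12]. Hence, for $s>0$,
$$\mathbb Ee^{sZ}\le\mathbb E\exp\Big(\frac{4s}n\sup_{N(y)\le1}\langle\sigma,Ay\rangle\Big).\tag{7}$$
Since $\mathbb E[g\mid\operatorname{sign}g]=\sqrt{2/\pi}\operatorname{sign}g$, Jensen's inequality bounds the right side by $\mathbb E\exp(6s\Gamma/\sqrt n)$.

The variable $\Gamma$ is a $(2/\theta)$-Lipschitz function of $g$, and Lemma 1(i) gives $\mathbb E\Gamma\le2w(N)+2\theta^{-1}\sqrt{2\log m}$. Gaussian concentration and Markov's inequality now give, with probability at least $1-\varepsilon$,
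$$Z\le Cn^{-1/2}\big(w(N)+\theta^{-1}\sqrt L\big)\le\lambda/4 .$$
On this event, (2) and the triangle inequality yield
$$F_v(x^*+y)-F_v(x^*)\ge\alpha|Ay|_1+\frac{3\lambda}4N(y)-2\lambda\sum_{j\in S}N_j(y_j).\tag{8}$$
By (5), the last sum is at most $r|Ay|_1+N(y)/4$. Since $2\lambda r\le\alpha$, inequality (6) follows. ∎

## IV. Sample size for the lifted norms

It remains to show that lifting reduces the width.

### A. The case where the groups are nearly orthogonal

Put $E_{jj'}=\frac1nA_j^\top A_{j'}-\mathbf 1_{\{j=j'\}}I$ and $\delta=\max_{j,j'}\|E_{jj'}\|$.

**Theorem 1.** Let Assumptions 1 and 2 hold for a fixed $A$ with $\delta\le1/(8r)$, and take $\theta=1/(K\sqrt d)$. Then $N^0$ is admissible. For each $k\ge0$, the family $N^k$ recovers sharply with probability at least $1-\varepsilon$ if
$$n\ge CK^2\alpha^{-2}r^2d\,\big(L+(4r\delta)^{2k}d\big).$$

*Proof.* Every $y$ satisfies
$$y_j=\frac1n\sum_i(Ay)_i\,a_{ij}-\sum_{j'}E_{jj'}y_{j'}.\tag{9}$$
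Thus $\|y_j\|\le K\sqrt d\,|Ay|_1+\delta\sum_{j'}\|y_{j'}\|$, which proves admissibility. By Lemma 3, every $B_j^l$ lies in $K\sqrt d\,\mathbb B$.

Each $x\in B_j^{l+1}$ equals $y_j$ for some $y$ with $|Ay|_1\le1$ and $N^l(y)\le4r$. So (9) gives
$$B_j^{l+1}\subset\operatorname{conv}\{\pm a_{ij}:i\le n\}+4r\operatorname{conv}\bigcup_{j'}E_{jj'}B_{j'}^l .$$
With $\beta=4r\delta\le1/2$, Lemma 1(i) yields
$$w(N^{l+1})\le K\sqrt{2d\log(2n)}+\beta\big(w(N^l)+K\sqrt{2d\log m}\big)\le\beta\,w(N^l)+3K\sqrt{dL}.$$
Since $w(N^0)\le Kd$, we obtain $w(N^k)\le K\beta^kd+6K\sqrt{dL}$. Proposition 1 completes the proof. ∎

**Corollary 1.** Let the rows of $A$ be i.i.d., with entries bounded by $K$ and second moment matrix $I_p$. Let Assumption 2 hold and take $\theta=1/(K\sqrt d)$. Then $N^k$ recovers sharply with probability at least $1-2\varepsilon$ if
$$n\ge CK^2\alpha^{-2}\,r^2\,d^{\,1+\frac1{k+1}}\,L .$$

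*Proof.* Each $E_{jj'}$ is an average of independent centered matrices with norm at most $2K^2d$ and matrix variance at most $K^2d$. The matrix Bernstein inequality [16, Theorem 1.6] gives, for $0<t\le1$,
$$\mathbb P(\delta>t)\le2dm^2\exp\big(-nt^2/(4K^2d)\big).$$
Hence $\delta^2\le8K^2dL/n$ with probability at least $1-\varepsilon$. On this event, for large $C$, Assumption 1 holds and $(4r\delta)^2\le\frac14d^{-1/(k+1)}$. Therefore $(4r\delta)^{2k}d\le d^{1/(k+1)}$, and Theorem 1 applies. ∎

**Remark 1.** The first three levels give $r^2d^2$, $r^2d^{3/2}$ and $r^2d^{4/3}$. The constant does not depend on $k$. Thus $k=\lceil\log_2d\rceil$ gives $r^2dL$, with programs of quasi-polynomial size.

### B. The case where the groups are correlated

For correlated groups, (9) no longer gives a contraction. We use entropy estimates instead. In this subsection constants may depend on $K$ and $\kappa$.

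**Theorem 2.** Fix $k\ge0$ and $\kappa\in(0,1]$, and put
$$\gamma=d^{-\frac1{2k+2}},\qquad R=\Big\lceil\Big(\frac{48r}{\kappa\gamma}\Big)^2\Big\rceil,\qquad\theta=\frac{\kappa^2}{16Kr\sqrt d}.$$
Let Assumptions 1 and 2 hold for a fixed $A$, and suppose that
$$|Ay|_2\ge\kappa\|y\|\quad\text{whenever $y$ has at most $2R+1$ nonzero groups.}\tag{10}$$
Then $N^0$ is admissible, and $N^k$ recovers sharply with probability at least $1-\varepsilon$ if
$$n\ge\alpha^{-2}(CrL)^{2k+4}\,d^{\,1+\frac1{k+1}}.\tag{11}$$

*Proof.* **Step 1: admissibility.** Let $\|y_j\|=1$. Inequality (5) for $N^0$ is immediate if $\sum_{j'}\|y_{j'}\|\ge4r$. Otherwise, apply Lemma 2(i) to the groups other than $j$. This gives $z$ with $z_j=y_j$, at most $R+1$ nonzero groups, and $|Az-Ay|_2\le8r/\sqrt R\le\kappa/2$.

By (10), $|Ay|_2\ge\kappa/2$. Also $|Ay|_\infty\le4rK\sqrt d$. Hence $|Ay|_1\ge|Ay|_2^2/|Ay|_\infty\ge\theta$, which proves (5). In particular, $B_j^l\subset\theta^{-1}\mathbb B$ for all $j$ and $l$.

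**Step 2: the induction.** Put $\varrho_l=\theta^{-1}\gamma^l$. For $l\le k$ we construct finite sets $F_j^l$ and numbers $W_l$ with
$$0\in F_j^l\subset B_j^l\subset F_j^l+\varrho_l\mathbb B,\qquad w(F_j^l)\le W_l .$$
Start with $F_j^0=\{0\}$ and $W_0=0$. Suppose level $l<k$ is done, and fix $j$ and $t\ge\kappa\varrho_{l+1}/6$.

For each $x\in B_j^{l+1}$, choose $y$ with $y_j=x$, $|Ay|_1\le1$ and $N^l(y)\le4r$. For $j'\ne j$, write
$$y_{j'}=c_{j'}(f_{j'}+e_{j'}),\qquad c_{j'}=N^l_{j'}(y_{j'}),\quad f_{j'}\in F_{j'}^l,\quad\|e_{j'}\|\le\varrho_l .$$
Then $\zeta=\sum_{j'\ne j}c_{j'}A_{j'}f_{j'}$ belongs to $X=4r\operatorname{conv}\bigcup_{j'}A_{j'}F_{j'}^l$.

Sparsify the $e_{j'}$ by Lemma 2(i) and place $x$ in group $j$. This gives a vector $z=z(x)$ with $z_j=x$ and at most $R$ other nonzero groups, such that
$$|Az-Ay+\zeta|_2\le8r\varrho_l/\sqrt R\le t .$$
The vectors $z(x)$ form a bounded set.

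**Step 3: a first partition.** By Lemma 1(i) and (ii), $X$ splits into at most
$$\exp\big(Cr^2(W_l+\theta^{-1}\sqrt L)^2/t^2\big)$$
pieces of $|\cdot|_2$-diameter at most $t$. Partition $B_j^{l+1}$ according to the piece containing $\zeta$.

Let $x,x'$ lie in one class, and put $\Delta=z(x)-z(x')$. Then $\Delta$ has at most $2R+1$ nonzero groups. Moreover, $A\Delta$ is the sum of a vector with $|\cdot|_1\le2$ and a vector with $|\cdot|_2\le3t$. Pairing this decomposition with $A\Delta$ gives
$$|A\Delta|_2^2\le2|A\Delta|_\infty+3t|A\Delta|_2.\tag{12}$$

**Step 4: refinement.** Consider a subset of one class on which all differences satisfy $|A\Delta|_2\le\tau$, where $\tau\ge12t$. By (10), these differences satisfy $\|\Delta\|_1\le\sqrt{(2R+1)d}\,\tau/\kappa$.

Apply Lemma 2(ii) to the differences from one fixed member. It splits the subset into at most $\exp(CRdL^2/\tau^2)$ parts on which $|A\Delta|_\infty\le\tau^2/16$. On each part, $|A\Delta|_2\le\tau/2$. Indeed, if $|A\Delta|_2>\tau/2\ge6t$, then (12) gives $|A\Delta|_2^2\le4|A\Delta|_\infty\le\tau^2/4$, a contradiction.

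Repeat this for $\tau=12t\cdot2^i$, with $i$ decreasing from a sufficiently large value to $0$. The logarithms of the numbers of parts sum to at most $CRdL^2/t^2$. On each final part, (10) gives $\|x-x'\|\le\|\Delta\|\le6t/\kappa$.

**Step 5: the width.** We have shown that, for every $t'\ge\varrho_{l+1}$, the ball $B_j^{l+1}$ splits into at most $\exp(V^2/t'^2)$ pieces of diameter at most $t'$, where
$$V=C\big(rW_l+r\theta^{-1}\sqrt L+L\sqrt{Rd}\big).$$
Put $G=\sqrt d/\gamma$. Both $\theta^{-1}$ and $\sqrt{Rd}$ are at most $CrG$, and $\log(\varrho_0/\varrho_{l+1})\le L$. Lemma 1(iii) therefore provides the sets $F_j^{l+1}$, with
$$W_{l+1}=CrL\,(W_l+rLG).$$
It follows that $W_k\le(CrL)^{k+1}G$. Since $\gamma^{k+1}\sqrt d=1$, we also have $\varrho_k\sqrt d=1/(\theta\gamma)\le CrG$. Thus
$$w(N^k)\le W_k+\varrho_k\sqrt d\le(CrL)^{k+1}G .$$
As $G^2=d^{1+1/(k+1)}$, Proposition 1 applies under (11). ∎

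**Corollary 2.** Let the rows of $A$ be i.i.d. with entries bounded by $K$. Suppose that their second moment matrix satisfies $\Sigma\succeq2\kappa^2I$ and has diagonal blocks $\Sigma_{jj}\preceq2I$. Under Assumption 2 and (11), the family $N^k$ of Theorem 2 recovers sharply with probability at least $1-2\varepsilon$.

*Proof.* By [12, Theorem 1.1], if $s\le p$ and $n\ge Cs\log^4(2p)$, then
$$\tfrac12y^\top\Sigma y\le|Ay|_2^2\le\tfrac32y^\top\Sigma y\quad\text{for all $s$-sparse }y,$$
except with probability $2\exp\big(-n/(Cs\log^2(2s))\big)$. Take $s=\min\{p,(2R+1)d\}$. Under (11), this yields Assumption 1 and (10) with probability at least $1-\varepsilon$. ∎

**Remark 2.** Condition (10) involves about $r^2d^{1/(k+1)}$ groups, more than the $1.5r$ in the restricted eigenvalue condition of [1]. Corollary 2 shows that well-conditioned random designs satisfy it automatically at the stated sample size.

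### C. The case where the rows come from a known orthogonal matrix

For subsampled Fourier or Hadamard matrices, the value $r^2d$ is reached by a linear program of polynomial size.

**Theorem 3.** Let $U\in\mathbb R^{P\times p}$ have entries bounded by $K$ and satisfy $U^\top U=PI$. Draw the rows of $A$ independently and uniformly from those of $U$, and let Assumption 2 hold. Put
$$N_j(x)=\min\{\|Uy\|_1/P:\ y_j=x\}.$$
Then $N_j\ge\|\cdot\|/(K\sqrt d)$, and $N$ recovers sharply with probability at least $1-\varepsilon$ if
$$n\ge CK^2\alpha^{-2}r^2d\log(2mP/\varepsilon).$$

*Proof.* Since $y_j=U_j^\top Uy/P$, the ball $B_j$ lies in the convex hull of the rows of $U_j$ and their negatives. This proves the first claim.

Define $Z$ as in Proposition 1, now taking expectations over rows and noise together. Inequality (7) still holds. For a fixed row $\xi$ of $U_j$, the variables $\sigma_i\langle a_{ij},\xi\rangle$ are independent and symmetric. Their absolute values and variances are at most $K^2d$. Using $\cosh t\le1+t^2$ on $[-1,1]$, we get
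$$\mathbb Ee^{sZ}\le2mP\exp(16s^2K^2d/n)\quad\text{for }0<s\le n/(4K^2d).$$
Taking $s=n\lambda/(128K^2d)$ gives $\mathbb P(Z>\lambda/4)\le\varepsilon$.

When $Z\le\lambda/4$, inequality (8) holds with $\|Uy\|_1/P$ in place of $|Ay|_1$. Since $N_j(y_j)\le\|Uy\|_1/P$, inequality (6) follows. ∎

## V. Lower bounds

Let $d$, $m$ and $r\le m$ be powers of two, and index the groups by $j\in\mathbb F_2^{\log_2m}$. Let $\chi_1,\dots,\chi_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. A *Walsh design* has
$$a_{ij}=(-1)^{j\cdot z_i}\chi_{\tau_i},\qquad z_i\in\mathbb F_2^{\log_2m},\quad\tau_i\in\{1,\dots,d\}.$$
Put $n_\tau=\#\{i:\tau_i=\tau\}$. The design is *regular* if $p\ge8n$, every $n_\tau\le4n/d$, and no two or four of the $z_i$ with distinct indices sum to zero.

Independent uniform rows of this form satisfy the design hypotheses of Corollary 1 and Theorem 3 with $K=1$. If $m\ge n^5$ and $n\ge Cd\log(2d)$, Chernoff's inequality and a union bound show that they are regular with high probability.

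**Lemma 5.** A regular Walsh design has the following properties.

(i) $AA^\top=pI$ and $\|A_j\|\le2\sqrt n$.

(ii) $\frac1m\sum_j\big|\sum_i(-1)^{j\cdot z_i}c_i\big|\ge\|c\|/\sqrt3$ for all $c\in\mathbb R^n$.

(iii) Fix a subspace $\mathcal W$ with $r$ elements. For every coset $S$ of $\mathcal W$ and every $\tau$, there is $x^{S,\tau}$ with groups $\pm\chi_\tau$ on $S$ and zero elsewhere, such that $|Ax^{S,\tau}|_1\le dn_\tau/n$. The nonzero entries of $Ax^{S,\tau}$ equal $\pm rd$.

*Proof.* (i) The $z_i$ are distinct, and $A_j^\top A_j$ has eigenvalues $dn_\tau$.

(ii) For uniform $j$, the inner sum has second moment $\|c\|^2$ and fourth moment at most $3\|c\|^4$. Apply Hölder's inequality.

(iii) Put $x_j=(-1)^{j\cdot z}\chi_\tau$ for $j\in S$. Then $|(Ax)_i|=rd$ if $\tau_i=\tau$ and $z+z_i\in\mathcal W^\perp$, and $(Ax)_i=0$ otherwise. The average of $|Ax|_1$ over $z$ is $dn_\tau/n$. ∎

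Fix $\tau_0$ with $n_{\tau_0}\le n/d$, so that $|Ax^{S,\tau_0}|_1\le1$.

**Theorem 4.** Let $A$ be a regular Walsh design and $q\in(0,1]$. Fix any $N$, $\varphi$, $\lambda$ and $\mu$, possibly depending on $A$. Suppose that one of the following holds.

- (i) $n<qr^2d/12$.
- (ii) Each $N_j$ is invariant under coordinate sign changes, and $n<qr^2d^2/3$.
- (iii) $\theta\|\cdot\|\le N_j\le D\theta\|\cdot\|$ for all $j$, and $n<qr^2d^2/D^2$.
- (iv) $N=N^k$ for an admissible $N^0$, and $n<\frac49qr^2d^{1+1/(k+1)}$.

Then there is an $x^*$ with at most $r$ nonzero groups that is not critical for (1) under any noise vector with at least $qn$ nonzero entries. In particular, the proximal MM method cannot converge to it from any starting point.

*Proof.* Suppose that no such $x^*$ exists. Apply (4) to the signals $tx$, divide by $t$ and let $t\downarrow0$. This gives
$$\lambda N(x)\le|Ax|_1\quad\text{for all $x$ with at most $r$ nonzero groups.}\tag{13}$$
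Apply (3) to the zero signal. This gives a vector $u$ with
$$\|u\|^2\ge qn,\qquad|\langle A_j^\top u,\xi\rangle|\le n\lambda N_j(\xi)\quad\text{for all $j$ and }\xi\in\mathbb R^d.\tag{14}$$
We contradict the bound on $n$ in each case.

(i) Summing (13) for $x^{S,\tau}$ over the $m/r$ cosets gives
$$\lambda\sum_jN_j(\chi_\tau)\le\frac{mdn_\tau}{rn}.\tag{15}$$
Let $u^\tau$ be the restriction of $u$ to the rows with $\tau_i=\tau$. By (14) with $\xi=\chi_\tau$ and Lemma 5(ii), the left side of (15) is at least $md\|u^\tau\|/(\sqrt3n)$. Hence
$$qn\le\sum_\tau\|u^\tau\|^2\le\frac3{r^2}\sum_\tau n_\tau^2\le\frac{12n^2}{r^2d}.$$

(ii) Each $N_j$ is constant on $\{\pm1\}^d$, so (14) gives $\|A_j^\top u\|_1\le n\lambda N_j(\chi_{\tau_0})$. Sum over $j$, use Lemma 5(ii) for each of the $d$ coordinates, and apply (15). The result is $md\|u\|/\sqrt3\le nm/r$. Thus $n\ge qr^2d^2/3$.

(iii) Inequality (13) for $x^{S,\tau_0}$ gives $\lambda\theta r\sqrt d\le1$. By Lemma 5(i) and (14),
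$$md\,qn\le\sum_j\|A_j^\top u\|^2\le m(n\lambda D\theta)^2\le\frac{mn^2D^2}{r^2d}.$$

(iv) We bound $D$. Given $j$ and $x\in\mathbb R^d$, put $x'=(I-A_j^\top A_j/p)^{-1}x$. Since $p\ge8n$, we have $\|x'\|\le2\|x\|$. Let $y$ be the vector $x'$ placed in group $j$, minus $A^\top A_jx'/p$. Then $Ay=0$ and $y_j=x$. By the Cauchy–Schwarz inequality,
$$\sum_{j'}\|y_{j'}\|\le\|x\|+\sqrt{m/p}\,\|A_jx'\|\le6\sqrt{n/d}\,\|x\|,$$
where we used $4n/d\ge1$. So each lift multiplies the upper bound on $N_j(\cdot)/\|\cdot\|$ by at most $\frac3{2r}\sqrt{n/d}$.

Put $T=n/(r^2d)$. Together with Lemma 3, this shows that $N^k$ satisfies the norm bounds of (iii) with $D^2=(9T/4)^k$. The computation in (iii) gives $(9T/4)^kT\ge qd$. Hence $T\ge\frac49qd^{1/(k+1)}$. ∎

The proof uses small signals. For the Euclidean norm, arbitrarily strong signals also fail, except possibly in a narrow window of $\lambda$.

**Proposition 2.** Let $A$ be a regular Walsh design, $N_j=\|\cdot\|$, and $x^*=tx^{S,\tau_0}$ with any $t>0$. Suppose that $\varpi$ has at least $qn$ nonzero entries and $qrd\ge2$. Then there is $\lambda_0>0$ such that all iterates of Algorithm 1 are zero when $\lambda>\lambda_0$, and $x^*$ is not critical when
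$$\lambda<\lambda_0\Big(1-\frac{5\sqrt{n/q}}{rd}\Big).$$

*Proof.* Let $\lambda_0$ be the minimum of $\max_j\|A_j^\top u'\|/n$ over all $u'\in[-1,1]^n$ that agree with $\operatorname{sign}b$ on the support of $b$. Then $|Ax-b|_1\ge|b|_1-\lambda_0N(x)$ for all $x$, which proves the first claim.

By Lemma 5(iii), $b$ and $\varpi$ differ in at most $n/(rd)$ entries. Hence $b$ has at least $qn/2$ nonzero entries, and Lemma 5(i) gives $\lambda_0\ge\sqrt{qd/(2n)}$.

Suppose that $x^*$ is critical, with multiplier $u$. By (4), $\mu\|x_j^*\|\le1/(r\sqrt d)$ for all $j$. Changing at most $n/(rd)$ entries of $u$ produces a feasible $u'$ and moves each $A_j^\top u/n$ by at most $2/(r\sqrt d)$. Therefore $\lambda_0\le\lambda+3/(r\sqrt d)$. The lower bound on $\lambda_0$ now gives the second claim. ∎

## VI. Conclusions and Prospects

For bounded isotropic random designs and a constant fraction of gross errors, Corollary 1 and Theorem 4 determine the worst-case sample size up to logarithms. It is $r^2d^2$ for the Euclidean inner norm, $r^2d^{1+1/(k+1)}$ after $k$ lifts, and $r^2d$ for the best inner norms. The quadratic dependence on the group size is thus removed by changing the inner norm, and it cannot be removed by changing the concave function.

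The lower bounds concern the surrogates (1), not all algorithms. Two questions remain open. One is whether the power of $r$ in Theorem 2 can be reduced to 2. The other is whether $r^2d$ can be reached in polynomial time when the row distribution is unknown.
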